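# Identifying Confounded Noisy-OR Models Beyond the Pair Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which experiments identify a noisy-OR causal model whose disturbances may be arbitrarily dependent. Hyttinen, Eberhardt and Hoyer (2011) showed that an acyclic model is identified from passive data together with experiments that, for every ordered pair of variables, randomize the first and observe the second. We replace this pair condition by a weaker, exact one, and we allow positive feedback cycles. For all link strengths and almost every disturbance distribution, a link $i\to j$ is identified if and only if some experiment that leaves $j$ free randomizes either $i$ or a variable with a directed path to $i$ avoiding $j$. The graph need not be known. In particular, an acyclic model on $n$ variables with one root needs one single-variable experiment instead of $n$. We also give conditions under which no disturbance distribution is exceptional, and we show that the pair condition identifies acyclic models with arbitrary interactions among the observed causes.

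## 1 INTRODUCTION

To predict how a system responds to manipulation one needs its direct causal effects, and hidden common causes usually prevent us from reading these off passive observations. Randomization removes the confounding, but only a few variables may be open to it. It therefore matters exactly what a given collection of experiments determines.

For binary variables, Hyttinen et al. (2011) gave a sufficient condition. In their acyclic models each variable is a noisy-OR of its parents and a disturbance, and the disturbances have an arbitrary joint distribution. They proved that such a model is identified from passive data and experiments satisfying the *pair condition*: for every ordered pair $(i,j)$ of distinct variables, some experiment randomizes $X_i$ but not $X_j$. With single-variable experiments, every variable must be randomized in turn. They gave a two-variable example in which the condition is needed. Among the problems they left open are what can be learned when it fails, whether cycles can be allowed, and whether causes can interact.

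A small example suggests that the condition often asks for too much. Take links $1\to2$, $1\to3$ and $2\to3$ with strengths $b_{ij}$, and randomize only $X_1$. In a confounded linear Gaussian model this reveals $b_{12}$ and $b_{13}+b_{12}b_{23}$, but it does not separate the two routes to $X_3$. In a noisy-OR model, put $\rho_{ij}=1-b_{ij}$ and let $P_x$ be the distribution of $(X_2,X_3)$ when $X_1$ is set to $x$. As functions of $x$,

$$P_x(00)+P_x(01)\propto\rho_{12}^x,\qquad P_x(00)\propto(\rho_{12}\rho_{13})^x,\qquad P_x(00)+P_x(10)/\rho_{23}\propto\rho_{13}^x .$$

Since $b_{12}\ne0$, these relations determine all three links. The calculation uses the causal order, however, and Appendix A shows that its conclusion can fail when the order is unknown. A general theorem has to control such failures.

Later work has mostly treated other model classes. Hyttinen et al. (2012) developed the theory of the pair condition for linear cyclic models. Joint effects have been identified from single-variable experiments under additive Gaussian noise (Saengkyongam and Silva, 2020) and under additive outcome mechanisms (Kekić et al., 2025), in both cases with an experiment on every treatment. Hou et al. (2026) study structure learning under latent variables and selection, again with an experiment on every variable. Closest to our model, Feng and Chen (2021) study independent cascades with hidden variables. They use passive data, special patterns of confounding and mainly acyclic graphs. To our knowledge the three problems above have remained open.

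Here we address all three. Section 2 extends the model to feedback and derives the identity on which our proofs rest. Section 3 proves the main result, an exact condition for identifiability from an arbitrary set of experiments, valid outside a null set of disturbance distributions. Section 4 removes the null set in several cases, including the setting of Hyttinen et al. (2011) and all our cyclic models under a full set of single-variable experiments. Section 5 treats interactive causes.

## 2 NOISY-OR MODEL WITH CONFOUNDING AND FEEDBACK

Let $V=\{1,\dots,n\}$. Each ordered pair $i\ne j$ has a parameter $b_{ij}\in(-1,1)$. The graph $G$ has a *link* $i\to j$ when $b_{ij}\neq0$, and the link is positive or negative with $b_{ij}$. The structural equations are

$$X_j:=E_j\ \vee\bigvee_{i:\,b_{ij}>0}(B_{ij}\wedge X_i)\ \vee\bigvee_{i:\,b_{ij}<0}(B_{ij}\wedge\neg X_i).\tag{1}$$

The binary variables $B_{ij}$ satisfy $P(B_{ij}=1)=|b_{ij}|$ and are independent of each other and of $E=(E_1,\dots,E_n)$. For $C\subseteq V$, let $p_C$ be the probability that $E_j=1$ exactly for $j\in C$. We call $b$ *admissible* if no negative link lies on a directed cycle.

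A *regime* $r$ holds a set $I$ of target variables at values $x_I$, replacing their equations by constants. The passive regime, written $\circ$, has $I=\emptyset$.

With cycles, (1) may have several solutions, and we choose the one in which no cycle switches itself on. Call a solution *grounded* if its free variables of value 1 can be listed so that each has a true term in (1) of one of these kinds: its disturbance, a negative link, or a positive link from a held variable or from a variable earlier in the list.

There is exactly one grounded solution. Go through the strongly connected components in a causal order. Within a component the equations are monotone, so iteration from zero reaches their least solution and supplies the list. Conversely, induction along the list shows that a grounded solution cannot exceed this least solution. The same argument applies after deleting the links into held variables, so $X_i$ depends only on its own equation and those of its ancestors in the reduced graph. This is the stratified semantics of logic programming (Apt et al., 1988). With positive links it gives the final state of an independent cascade (Kempe et al., 2003).

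**Definition 1** *A* model *is a pair $M=(b,p)$ with $b$ admissible and $p_\emptyset>0$. Its distribution $P^r$ in regime $r$ is that of the grounded solution of (1).*

The acyclic models are those of Hyttinen et al. (2011), including their negative causes. Some positivity assumption is also implicit in their theorem, since links into $j$ are invisible if $E_j$ always equals 1.

An *experiment* is a nonempty set $I\subseteq V$, and it provides $P^r$ for every setting $x_I$. These regimes and the passive regime are called *available*. A quantity is *identified* at $M$ if it takes the same value in every model with the same available distributions. Unless we restrict the class explicitly, the competing model may have any admissible graph.

The probability that no link term in the equation for $X_j$ is true at the state $x$ is

$$q_j(x)=q_j(0)\prod_{i\ne j}\rho_{ij}^{x_i}>0,\qquad \rho_{ij}=\begin{cases}1-b_{ij}&b_{ij}\ge0,\\ 1/(1+b_{ij})&b_{ij}<0.\end{cases}\tag{2}$$

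The map $b_{ij}\mapsto\rho_{ij}$ is strictly decreasing and sends 0 to 1.

Let $A\subseteq V$ contain the targets of $r$, and put $S=V\setminus A$. Let $Y$ be the solution when, in addition to $r$, all variables in $S$ are held at 0. For a function $g$ of the state, define

$$\langle g\rangle_A^r=\mathbb E\big[g(Y)\,\mathbf 1\{E_S=0\}\big],\qquad m_A=\langle1\rangle_A^r=\sum_{C\subseteq A}p_C>0 .$$

Each bracket is a linear form in $(p_C)_{C\subseteq A}$. It can be computed from $P^r$ by reweighting.

**Lemma 1** *With this notation,*

$$\sum_{x:\,x_S=0}\frac{P^r(x)\,g(x)}{\prod_{j\in S}q_j(x)}=\langle g\rangle_A^r.\tag{3}$$

*Proof.* Fix $x$ with $x_S=0$. By the definition of groundedness, $X=x$ if and only if $Y=x$, $E_S=0$, and no link term into $S$ is true at $x$. The last event has probability $\prod_{j\in S}q_j(x)$. It involves only the $B_{ij}$ with $j\in S$, so it is independent of $(Y,E)$. Divide by its probability, multiply by $g(x)$ and sum. ∎

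Taking $g=1$ gives a quantity that does not depend on the regime:

$$\sum_{x:\,x_S=0}\frac{P^r(x)}{\prod_{j\in S}q_j(x)}=m_A .\tag{4}$$

This is a version of the triangular final-size equations for epidemics (Ball, 1986). For $|S|=1$ it is the moment condition of a multiplicative structural mean model (Robins, 1994). The use of zeros to control confounding in this model is due to Hyttinen et al. (2011).

Equation (4) has two consequences. First, $b$ and $P^\circ$ determine every $m_A$, and hence determine $p$ by Möbius inversion. Second, for a regime with targets $I$, the equations for all $A\supseteq I$ determine $P^r$. Indeed, the equation for $A$ contains, with a positive coefficient, the state whose free ones are exactly $A\setminus I$, and otherwise only states with fewer ones.

We also need to know that effects along a path without shortcuts cannot cancel.

**Lemma 2** *Let $a_0\to\dots\to a_t$ be a directed path with no link $a_s\to a_{s'}$ for $s'>s+1$. Hold all other variables at any values, and suppose that the disturbances on the path all vanish with positive probability. Let $\pi_1,\pi_0,\pi_*$ be the probabilities of $X_{a_t}=1$ when $a_0$ is held at 1, held at 0, and left free. Then $\pi_1\ne\pi_0$ and $\pi_1\ne\pi_*$.*

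*Proof.* Fix $B$ and $E$. The strongly connected components of the graph induced on the path are consecutive segments, and their internal links are positive. Each segment after the first receives exactly one link from the rest of the path, namely the path link from the preceding segment.

Passing from either of the other two regimes to $X_{a_0}=1$ can only raise the values in the first segment. Each later segment is monotone in its one input, in the direction given by the sign of the entering link. So $X_{a_t}$ can change in only one direction, and that direction does not depend on $(B,E)$. It does change when the disturbances on the path vanish, the path links have $B=1$, and all other links have $B=0$. This event has positive probability. ∎

## 3 IDENTIFIABILITY

In this section we show that the following notion takes the place of the pair condition.

**Definition 2** *A pair $(i,j)$ of distinct variables is* reached *if, for some experiment $I$ with $j\notin I$, the graph $G$ has a directed path from a member of $I$ to $i$ that avoids $j$. Paths of length zero are allowed.*

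The pair condition asks that every pair be reached by a path of length zero.

The proof has four steps. We first derive equations that any competing model must satisfy. We then solve them for the links leaving randomized variables, and extend the solution along directed paths. Finally, we construct competing models for pairs that are not reached.

**Step 1.** Suppose that $M'=(b',p')$ has the same available distributions as $M$. Put

$$w_{ij}=\rho_{ij}/\rho'_{ij},\qquad W_l(A)=\prod_{j\notin A}w_{lj}\quad(l\in A).$$

Thus $b'_{ij}=b_{ij}$ if and only if $w_{ij}=1$. Brackets will always refer to $M$. Apply (4) to $M'$, and apply (3) to $M$ with $g=\prod_{j\notin A}q_j/q'_j$. For every available regime $r$ with targets in $A$, this gives

$$m'_A=\kappa_A\Big\langle\prod_{l\in A}W_l(A)^{x_l}\Big\rangle_A^r,\qquad\kappa_A=\prod_{j\notin A}\frac{q_j(0)}{q'_j(0)}.\tag{5}$$

The bracket therefore has the same value in all these regimes. We call this *balance at $A$*.

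If $A$ is itself an experiment $I$, the bracket in the regime $x_I$ equals $m_I\prod_{l\in I}W_l(I)^{x_l}$. Hence

$$W_l(I)=1\qquad\text{for all }l\in I.\tag{6}$$

Fix $b$ and the experiments. Call $p$ *exceptional* if the balance equations have a positive solution $w$ with $w_{ij}\neq1$ for some reached pair. We will show that the exceptional set has Lebesgue measure zero in the probability simplex. The equations are homogeneous in $p$, so we may drop the normalization and prove this in the positive orthant. All sets involved are semialgebraic, and hence measurable.

**Step 2.** Fix an experiment $I$ and a variable $c\notin I$. Put $A=I\cup\{c\}$ and $z=W_c(A)$. By (6), $W_l(A)=1/w_{lc}$ for $l\in I$.

In the regime $x_I$, and conditionally on $E_{V\setminus A}=0$, the probability of $Y_c=0$ is $u\prod_{l\in I}\rho_{lc}^{x_l}$, where $u=q_c(0)m_I/m_A\in(0,1]$. Balance at $A$ therefore says that

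$$\prod_{l\in I}w_{lc}^{-x_l}\Big(z+(1-z)\,u\prod_{l\in I}\rho_{lc}^{x_l}\Big)$$

always equals its value at $x_I=0$, which is $d=z+(1-z)u>0$. Put $\lambda=(1-z)u/d$. Then $1-\lambda=z/d>0$, and $\lambda=0$ exactly when $z=1$. Balance becomes

$$\prod_{l\in I}w_{lc}^{x_l}=1-\lambda+\lambda\prod_{l\in I}\rho_{lc}^{x_l}.\tag{7}$$

Setting one target to 1 and the others to 0 gives

$$w_{lc}-1=\lambda(\rho_{lc}-1)\qquad(l\in I).\tag{8}$$

In particular, $w_{lc}=1$ whenever $l$ is not a parent of $c$. Setting two targets $k,l$ to 1 and substituting (8) gives

$$\lambda(1-\lambda)(1-\rho_{kc})(1-\rho_{lc})=0.$$

So $\lambda=0$ if $c$ has two parents in $I$. Everything so far holds for every $p$ with $p_\emptyset>0$.

Suppose now that $c$ has exactly one parent $i$ in $I$, and abbreviate $w=w_{ic}$ and $\rho=\rho_{ic}\ne1$. Here we use the passive regime, in which balance reads $\langle w^{-x_i}z^{x_c}\rangle_A^\circ=d\,m_A$. Write $z^{x_c}=z+(1-z)(1-x_c)$. Lemma 1, applied to both $A$ and $I$, shows that $\langle(1-x_c)g\rangle_A^\circ=\langle q_c\,g\rangle_I^\circ$ for every $g$. With $\alpha=\langle x_i\rangle^\circ_A/m_A$ and $\beta=\langle x_i\rangle_I^\circ/m_I$, we obtain

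$$(1-\lambda)\big(1+\alpha(1/w-1)\big)+\lambda\big(1+\beta(\rho/w-1)\big)=1.$$

By (8), $1-w=\lambda(1-\rho)$ and $\rho-w=(1-\lambda)(\rho-1)$. The equation thus reduces to

$$\lambda(1-\lambda)(1-\rho)(\alpha-\beta)=0 .$$

Now $\alpha=\beta$ means that $m_I\langle x_i\rangle_A^\circ-m_A\langle x_i\rangle_I^\circ=0$. This expression is affine in the coordinate $p_A$, with coefficient $\langle1-x_i\rangle_I^\circ$. That coefficient is positive, because all disturbances and all link variables can vanish together. Hence $\alpha=\beta$ only on a null set, and elsewhere $\lambda=0$.

We conclude that, outside a null set, $w_{lc}=1$ for every experiment $I$, every $l\in I$ and every $c\notin I$.

**Step 3.** Let $(i,j)$ be reached from $I$, and let $a_0\to\dots\to a_t=i$ be a shortest path from $I$ to $i$ that avoids $j$. Only $a_0$ lies in $I$, and Lemma 2 applies to each initial part of the path. Put $A_s=I\cup\{a_1,\dots,a_s\}$. We prove by induction on $s$ that, outside a null set,

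$$w_{lc}=1\qquad\text{for all }l\in A_s,\ c\notin A_s.\tag{9}$$

Step 2 is the case $s=0$, and the case $s=t$ gives $w_{ij}=1$.

Assume (9) for $s-1$, and write $A=A_s$ and $a=a_s$. Let $r_1$ hold all of $I$ at 1, and let $r_0$ differ from $r_1$ only by holding $a_0$ at 0. By the induction hypothesis, $W_l(A)=1$ for $l\ne a$. The bracket in (5) is therefore $m_A+(W_a(A)-1)\langle x_a\rangle_A^r$. Lemma 2, applied conditionally on $E_{V\setminus A}=0$, gives $\langle x_a\rangle_A^{r_1}\ne\langle x_a\rangle_A^{r_0}$. Thus, with no further restriction on $p$,

$$W_a(A)=\prod_{c\notin A}w_{ac}=1.\tag{10}$$

It remains to show that each factor equals 1. Every $c\notin A$ will contribute two unknowns and two equations, and (10) will be one equation too many.

Fix $c\notin A$, and put $v_c=1/w_{ac}$ and $z_c=W_c(A\cup\{c\})$. By (10) and the induction hypothesis, the bracket for $A\cup\{c\}$ is $\langle v_c^{x_a}z_c^{x_c}\rangle^r_{A\cup\{c\}}$. We split it according to the value of $E_c$.

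The part with $E_c=0$ involves only the coordinates $p_C$ with $C\subseteq A$. The part with $E_c=1$ is

$$z_c\sum_{C\in\mathcal B_c}p_C\big(1+(v_c-1)\pi_C^r\big),\qquad\mathcal B_c=\{C:\ c\in C\subseteq A\cup\{c\}\}.$$

Here $\pi_C^r$ is the probability of $Y_a=1$ when exactly the disturbances in $C$ are on and the variables outside $A\cup\{c\}$ are held at 0. It does not depend on $p$. Comparing $r_1$ first with $r_0$ and then with the passive regime gives an equation in $\mathbb R^2$:

$$h_c(v_c,z_c)+z_c(v_c-1)\,y_c=0,\qquad y_c=\sum_{C\in\mathcal B_c}p_C\big(\pi_C^{r_1}-\pi_C^{r_0},\ \pi_C^{r_1}-\pi_C^{\circ}\big).\tag{11}$$

The map $h_c$ is polynomial, and it depends on $p$ only through $(p_C)_{C\subseteq A}$.

We claim that the linear map $(p_C)_{C\in\mathcal B_c}\mapsto y_c$ is onto $\mathbb R^2$. Consider $C_1=I\cup\{c\}$ and $C_2=C_1\setminus\{a_0\}$. Under either disturbance pattern, the variables in $C_2$ act as if held at 1 in all three regimes. Let $\pi_1,\pi_0,\pi_*$ be as in Lemma 2 for the path $a_0\to\dots\to a_s$, with zero disturbances on the path, $C_2$ held at 1, and the other variables held at 0. Under $C_1$ the passive regime coincides with $r_1$. So the coefficients of $p_{C_1}$ and $p_{C_2}$ in $y_c$ are

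$$(\pi_1-\pi_0,\ 0)\qquad\text{and}\qquad(\pi_1-\pi_0,\ \pi_1-\pi_*).$$

By Lemma 2 these are linearly independent, which proves the claim.

Suppose that $D=\{c\notin A:v_c\ne1\}$ is nonempty. By (10), $|D|\geq2$ and $\prod_{c\in D}v_c=1$. Fix $(p_C)_{C\subseteq A}$, which fixes the maps $h_c$. By (11), the vector $(y_c)_{c\in D}\in\mathbb R^{2|D|}$ lies in the image of the smooth map

$$(v_c,z_c)_{c\in D}\longmapsto\Big(-\frac{h_c(v_c,z_c)}{z_c(v_c-1)}\Big)_{c\in D},$$

defined on the set where $v_c,z_c>0$, $v_c\ne1$ and $\prod_{c\in D}v_c=1$. This set is a manifold of dimension $2|D|-1$, so its image is null.

The blocks $\mathcal B_c$ are disjoint from each other and contain no subset of $A$. By the claim, the remaining coordinates of $p$ therefore map linearly onto $(y_c)_{c\in D}$. The preimage of a null set under a surjective linear map is null. By Fubini's theorem, the set of $p$ for which this $D$ can occur is null.

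There are finitely many sets $D$, which proves (9). There are also finitely many experiments and paths, so the exceptional set is null.

**Step 4.** Suppose that $(i,j)$ is not reached and that every $p_C$ is positive. Let $b'$ be admissible and differ from $b$ only at $(i,j)$. We construct a matching $p'$.

The product inside the bracket of (5) equals 1 unless $i\in A$ and $j\notin A$, in which case it equals $w_{ij}^{x_i}$. In that case every experiment $I\subseteq A$ omits $j$. Since $(i,j)$ is not reached, $I$ contains neither $i$ nor any variable with a path to $i$ inside $A$. Hence $Y_i$ is the same function of $(B,E)$ in all available regimes with targets in $A$. Balance therefore holds at every $A$.

We can thus *define* $m'_A$ by (5), and obtain $p'$ by Möbius inversion. Its entries sum to $m'_V=1$. As $b'_{ij}\to b_{ij}$ we have $p'\to p$, so $p'$ is positive when the change is small. By Lemma 1, each available $P^r$ satisfies (4) with $q'$ and $m'$ in place of $q$ and $m$. That system has a unique solution, so $P^r$ is also the distribution of $(b',p')$ in regime $r$.

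The four steps prove our main result.

**Theorem 1** *Fix any admissible $b$ and any set of experiments, and suppose that passive data are available.*

*(a) For almost every disturbance distribution $p$, the parameter $b_{ij}$ is identified for every reached pair $(i,j)$, whether or not it is zero.*

*(b) If $p$ is strictly positive and $(i,j)$ is not reached, then every sufficiently small admissible change of $b_{ij}$ can be offset by a change of $p$, leaving all available distributions unchanged.*

*In particular, for almost every $p$, the strength of a link of $G$ is identified if and only if the link is reached.*

This also decides when the whole model is identified. A *root* is a variable with no parents in $G$. It may still be confounded with the others.

**Corollary 1** *Consider either the class of all models or the class of acyclic models. For every $b$ in the class and almost every $p$, the model is identified within the class if and only if every pair that is a link, or could be added as a link without leaving the class, is reached.*

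*For the acyclic class, this holds if and only if the pair condition holds for the pairs $(i,j)$ in which $i$ is a root.*

*Proof.* Necessity is Theorem 1(b). For sufficiency, Theorem 1(a) shows that any competitor contains all links of $G$ with the same parameters. Any further link of the competitor could be added to $G$ within the class. It is therefore reached, and so its parameter is zero, a contradiction. Thus $b$ is identified, and (4) gives $p$.

In the acyclic class, the relevant pairs $(i,j)$ are those in which $j$ is not an ancestor of $i$. If $i$ is a root, every $j\neq i$ qualifies, and $(i,j)$ can be reached only by a path of length zero. Conversely, given a relevant pair, follow links backwards from $i$ to a root. This path avoids $j$, and by assumption some experiment contains that root and omits $j$. ∎

So, generically, single-variable experiments identify an acyclic model within its class exactly when they include all the roots. With one root, one experiment suffices for any $n$. Feedback can reduce the requirement as well. If $G$ remains strongly connected after the deletion of any one variable, then single-variable experiments on any two distinct variables reach all pairs.

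Although Definition 2 refers to the unknown graph, it can be checked from the distributions whenever $p$ is not exceptional. A path leaving $I$ can be followed one link at a time, and each of its links is a reached pair.

Passive data cannot be omitted if a strictly positive $p$ is to be recovered. The quantity $m_\emptyset$ appears in (4) for no experiment, so it can be perturbed without changing any experimental distribution.

## 4 REMOVING THE EXCEPTIONAL SET

A null set can contain distributions of practical interest, and Appendix A shows that the one in Theorem 1 is not always empty. We now treat two situations in which every $p$ allowed by Definition 1 is covered.

**Known causal order.** Suppose that $M$ and $M'$ have the same available distributions and that both are acyclic with causal order $1,\dots,n$. We show by induction on $n$ that they agree on all reached pairs.

Both models have $b_{nj}=0$ for all $j$. Deleting variable $n$ from the models and the experiments preserves the agreement of the distributions and the reached pairs among the other variables. So only the reached pairs $(i,n)$ remain.

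Choose $I$ and the sets $A_s$ for such a pair as in Step 3. Every pair $(l,c)$ with $l\in A_s$ and $c\notin A_s$ is reached, so the induction hypothesis gives $w_{lc}=1$ unless $c=n$. Hence $W_l(A_s)=w_{ln}$. Now (6) gives (9) for $s=0$, and (10) carries (9) from $s-1$ to $s$. Therefore $w_{in}=1$, and no null set has been discarded.

**The pair condition with cycles.** Now assume the pair condition, and let $M'$ be any competitor. Equation (8) then applies to every pair, and gives

$$\rho'_{lc}-1=(1-\lambda)(\rho_{lc}-1)/w_{lc}.$$

Since $1-\lambda>0$, the two models have the same links with the same signs.

To compare the strengths we use the following observation.

**Lemma 3** *Suppose that $W_l(A)\ne1$ for at most two $l\in A$, and that each such $l$ lies in an experiment contained in $A$. Then there is no such $l$.*

*Proof.* Otherwise choose $l$ with $|\log W_l(A)|$ largest. In an experiment $I\subseteq A$ containing $l$, compare $x_l=0$ with $x_l=1$, holding the other targets at 0. If all other factors equal 1, balance gives $W_l(A)=1$ at once.

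If a second factor $W_k(A)$ differs from 1, balance gives

$$W_l(A)=\frac{1+\theta_0(W_k(A)-1)}{1+\theta_1(W_k(A)-1)},$$

where $\theta_0,\theta_1$ are the values of $\langle x_k\rangle_A^r/m_A$ in the two regimes. Both lie in $[0,1)$, because $Y_k=0$ when all disturbances and link variables vanish. Hence $|\log W_l(A)|<|\log W_k(A)|$, contrary to the choice of $l$. ∎

Call a variable $c$ *anchored* if at least one of the following holds:

1. $\{c\}$ is an experiment.
2. $c$ has at most two parents.
3. Each parent of $c$ is randomized together with another parent of $c$ in some experiment that omits $c$.

We claim that $w_{ic}=1$ for all $i$ when $c$ is anchored. Suppose that $w_{ic}\ne1$. By Step 2, in every experiment $I$ that contains $i$ and omits $c$, the variable $i$ is the only parent of $c$ in $I$. This excludes case 3. In case 1, apply Lemma 3 to $A=I\cup\{c\}$, where only $W_i(A)=1/w_{ic}$ and $W_c(A)$ can differ from 1. In case 2, apply it to $A=V\setminus\{c\}$, where $W_l(A)=w_{lc}$ equals 1 unless $l$ is a parent of $c$. Both cases give $w_{ic}=1$, which proves the claim.

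Finally, suppose that $w_{ic}\ne1$ for some pair. By (8), $i\to c$ is a link and $\lambda\ne0$. Hence $z=W_c(I\cup\{c\})\ne1$, and so $w_{cc'}\ne1$ for some $c'$. Continuing in this way, we find a directed cycle with $w\neq1$ on every link. By the claim, that cycle has no anchored variable. Since (4) recovers $p$ once $b$ is known, we have proved the following.

**Theorem 2** *Let $M$ be any model, and suppose that passive data are available.*

*(a) If $M$ is acyclic, then $b_{ij}$ is identified for every reached pair among the models sharing a given causal order with $M$.*

*(b) Under the pair condition, the graph and the signs of its links are identified among all models. If, in addition, every directed cycle contains an anchored variable, then the entire model is identified.*

For an acyclic graph the last hypothesis is vacuous. Part (b) thus contains the theorem of Hyttinen et al. (2011), under our standing assumption $p_\emptyset>0$, and shows that acyclicity need not be known in advance. It also shows that the $n$ single-variable experiments identify every model of Definition 1, however many cycles it has.

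No weaker condition on the experiments can serve for all graphs. In the empty graph a pair is reached only if it satisfies the pair condition, and Theorem 1(b) applies.

## 5 INTERACTIVE CAUSES

Hyttinen et al. (2011) showed that passive data and single-variable experiments do not identify unrestricted binary models, and imposed the noisy-OR form for that reason. We now show that only the disturbance has to enter through an OR. The observed parents may combine in any way.

**Definition 3** *An* interactive model *has an acyclic graph and equations*

$$X_j:=F_j(X_{\mathrm{Pa}(j)})\vee E_j,$$

*where the $F_j$ are random Boolean functions, independent of each other and of $E$, and $E$ has an arbitrary distribution. The table $q_j(x)=P(F_j(x_{\mathrm{Pa}(j)})=0)$ depends on each parent, satisfies $\max_xq_j(x)=1$, and is otherwise arbitrary.*

The normalization loses nothing. If the maximum is $\kappa>0$, divide $q_j$ by $\kappa$ and replace $E_j$ by its OR with an independent coin of success probability $1-\kappa$. The class therefore contains every strictly positive binary Bayesian network. It also contains the pairwise interaction models that Hyttinen et al. (2011) used to test robustness.

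Let two interactive models agree in the passive regime and in experiments satisfying the pair condition. Assume that $P^\circ(x)>0$ for every $x$. Any noise values that produce $x$ passively also produce $x$ when some variables are held at their values in $x$. Hence $P^r(x)>0$ for every $x$ consistent with $r$, and all the tables $q_j$ are positive. We write $P(\,\cdot\,\|\,x_I)$ for probabilities in the regime $x_I$.

**Step 1.** The models have a common causal order. To prove this, we show that $i$ is childless if and only if, in every experiment containing $i$, the distribution of the free variables does not depend on $x_i$.

One direction is immediate. For the other, let $j$ be the first child of $i$ in a causal order, and let $L$ be the set of variables preceding $j$. Take an experiment $I$ that contains $i$ and omits $j$. Then

$$P(X_j=0,\ X_{L\setminus I}=x_{L\setminus I}\,\|\,x_I)=q_j(x)\,P(E_j=0,\ X_{L\setminus I}=x_{L\setminus I}\,\|\,x_I).$$

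The last factor is positive. It does not depend on $x_i$, because $L\setminus I$ contains no descendant of $i$. The factor $q_j(x)$ does depend on $x_i$ for some $x$, so the experiment shows an effect.

The two models therefore have the same childless variables. Delete one of these from both models and from all experiments. Agreement, positivity and the pair condition are preserved, so induction yields a common order. We label it $1,\dots,n$.

**Step 2.** The tables agree. We argue backwards through the order, in the spirit of g-estimation (Robins, 1994). Fix $j$. For an experiment $I$ that omits $j$, and for $0\le k<j$, put

$$\mu_k^I(x)=P(E_j=0,\ X_1=x_1,\dots,X_k=x_k\,\|\,x_I)>0 .$$

This depends only on $x_1,\dots,x_k$. For $k\geq1$ it satisfies

$$\mu_{k-1}^I=\mu_k^I\quad\text{if }k\in I,\qquad\mu_{k-1}^I=\sum_{x_k}\mu_k^I\quad\text{if }k\notin I.\tag{12}$$

Let $\nu_k^I$ be the same quantity in the second model, and put $w=q_j/q'_j$. We claim that, for $k=j-1,\dots,0$, the function $w$ depends only on $x_1,\dots,x_k$ and satisfies $\nu_k^I=w\,\mu_k^I$ for every experiment $I$ omitting $j$.

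For $k=j-1$ this holds because $q_j\mu_{j-1}^I$ is an observable probability. Suppose that it holds for some $k\ge1$. The pair condition supplies an experiment that contains $k$ and omits $j$. In that experiment, neither $\mu_k^I$ nor $\nu_k^I$ depends on $x_k$, so neither does their ratio $w$. We can therefore take $w$ outside the sum in (12), for every experiment omitting $j$. This gives the claim for $k-1$.

At $k=0$ we find that $w$ is constant. Both tables have maximum 1, so $q_j=q'_j$.

**Step 3.** The proof of Lemma 1 applies with the event $F_j(x_{\mathrm{Pa}(j)})=0$ in place of the event that no link term into $j$ is true. So (4), in the passive regime, recovers the distribution of $E$.

**Theorem 3** *Every interactive model with a strictly positive passive distribution is identified among interactive models from passive data and any set of experiments satisfying the pair condition. This includes its graph, all its tables and its disturbance distribution.*

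As in Section 4, the empty graph shows that the pair condition is necessary for this class as a whole.

## 6 CONCLUSION

In a confounded noisy-OR model, an experiment reveals links well downstream of its targets. Theorem 1 says exactly which links these are for almost every disturbance distribution, without knowledge of the graph and in the presence of positive feedback. For acyclic models, the pair condition is then needed only at the roots. When it holds in full, it identifies considerably larger classes than the one for which it was first proved.

Several questions remain. If some cycle has no anchored variable, we have shown that the pair condition identifies the signed graph always, but the link strengths only for almost every $p$. We do not know whether exceptions exist in that case. We have not treated negative feedback, or feedback combined with interactions. Finally, our results concern exact distributions, and we have not studied the sample sizes needed to estimate links far from the targets.

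## A AN EXCEPTIONAL DISTURBANCE DISTRIBUTION

We show that "almost every" cannot be dropped from Theorem 1(a), even for acyclic models with strictly positive $p$. Take the graph of Section 1 with $b_{12}=4/5$, $b_{13}=3/4$ and $b_{23}=1/2$. Let $(E_2,E_3)$ equal $00,01,10,11$ with probabilities $\tfrac15,\tfrac15,\tfrac25,\tfrac15$, and let $E_1$ be an independent fair coin. The only experiment is $\{1\}$, which reaches all three links. By (4),

$$P_x(00)=\tfrac15\big(\tfrac1{20}\big)^x,\qquad P_x(01)=\tfrac25\big(\tfrac15\big)^x-P_x(00),\qquad P_x(10)=\tfrac12\Big(\tfrac35\big(\tfrac14\big)^x-P_x(00)\Big).$$

This gives the following distributions of $(X_2,X_3)$.

| | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| $x=0$ | 0.20 | 0.20 | 0.20 | 0.40 |
| $x=1$ | 0.01 | 0.07 | 0.07 | 0.85 |

Since $E_1$ is independent of the other disturbances, these rows are also the passive conditional distributions given $X_1=x$. Both rows are symmetric in $X_2$ and $X_3$. Exchanging the labels 2 and 3 therefore gives a second model with the same available distributions, in which the link $2\to3$ is replaced by $3\to2$.
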